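# Vector-Valued Lax–Milgram Theorems and Inaccessible Cardinals

Claude

*Autonomous unpublished manuscript*

We prove that there is a nonzero Banach space $E$ with a continuous bilinear mapping $E\times E\to\ell_2$ representing every operator from $E$ into $\ell_2$ in exactly one way if, and only if, there is a strongly inaccessible cardinal. The same condition characterizes the existence of a uniformly bounded infinite system of variational equations, with the same nonzero trial and test space, that is solvable for all bounded data. It also characterizes the existence of a nonzero Banach space isomorphic both to its dual and to its countable $\ell_\infty$-sum.

Keywords: Lax–Milgram theorem, variational equations, inaccessible cardinals, renorming

2020 Mathematics Subject Classification: 46B26, 46B28, 03E55, 49J40

**Contents**

1. Introduction
2. The renorming theorem
3. Existence of vector-valued Lax–Milgram mappings
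4. Necessity of an inaccessible cardinal
5. Application to infinite systems of variational equations

## 1. Introduction

A *Lax–Milgram theorem* asserts that a continuous bilinear mapping $a:E\times E\to G$ between real Banach spaces has the following property:

$$\text{for every } T\in \mathrm L(E,G)\text{ there is exactly one } x_0\in E\text{ with } T=a(x_0,\cdot).\tag{1}$$

Here $\mathrm L(E,G)$ is the space of continuous linear operators. When $E\neq\{0\}$ and (1) holds, we call $a$ a *Lax–Milgram mapping*. By the open mapping theorem, a nonzero space $E$ admits one precisely when it is isomorphic to $\mathrm L(E,G)$. The model result is that of [5]:

**Theorem 1.1 (Lax–Milgram).** *Let $E$ be a real Hilbert space and let $a:E\times E\to\mathbb R$ be a continuous bilinear form with $a(x,x)\ge\rho\|x\|^2$ for some $\rho>0$ and all $x\in E$. Then (1) holds.*

Hayden [2] extended this theorem to reflexive spaces, and vector-valued versions are due to Lin and Lohman [6] and to Semenov [13]. Ruiz Galán used his minimax theorem to characterize, for a reflexive trial space, when a single operator is represented and when a single infinite system of variational equations is solvable [10, Theorems 3.2 and 4.2]. He treated solvability for *all* data in the case of finite systems [10, Corollary 4.6].

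The criteria in [10] do not tell whether (1) can occur at all when $G$ is infinite-dimensional. As a sign of how little is known, [10, Section 3] quotes Semenov's question of whether every continuous bilinear $a:\ell_2\times\ell_2\to\ell_2$ fails to represent some operator. It does, because $\mathrm L(\ell_2,\ell_2)$ is not separable. We study the problem that remains when the target $\ell_2$ is kept and the domain is free: does *any* Banach space admit an $\ell_2$-valued Lax–Milgram mapping?

The answer is a large cardinal axiom. A cardinal $\lambda$ is *(strongly) inaccessible* if it is uncountable and regular and $2^\kappa<\lambda$ for all $\kappa<\lambda$. Working in ZFC, we prove the following for every infinite cardinal $\kappa$.

- If $\lambda>\kappa$ is inaccessible, then a single Banach space of density at most $\lambda$ admits $G$-valued Lax–Milgram mappings for all nonzero $G$ that have density at most $\kappa$ and are complemented in their biduals (Theorem 3.3).
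- If $G$ contains a copy of $c_0(\kappa)$ or of some $\ell_p(\kappa)$, and $E$ admits a $G$-valued Lax–Milgram mapping, then there is an inaccessible $\lambda$ with $\kappa<\lambda\le\operatorname{dens}E$ (Theorem 4.5).

Thus an $\ell_2$-valued Lax–Milgram mapping exists if, and only if, an inaccessible cardinal does. In particular, ZFC cannot prove its existence unless ZFC is inconsistent (see [4]).

Our construction borrows several ideas. Solving an equation between spaces through a chain of embeddings and projections goes back to Scott [12]. Enlarging a unit ball by admissible sums comes from Tsirelson [14], and Lemma 2.5 is a dual, finitely additive form of the gluing of measures [15]. The closest construction known to us is Schechtman's reflexive space that is uniformly isomorphic to its finite $\ell_1$-sums [11]. Tsirelson-type spaces of large density appear in [1], and [7] characterizes a different large cardinal, the first $\omega$-Erdős cardinal, through subsymmetric sequences. The converse starts from the classical passage from $\ell_1(\theta)$ to $\ell_1(2^\theta)$ by duality [9] and from James's blocking argument [3].

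Section 2 contains the main tool, a renorming that brings certain estimates in a space and its dual back to an absolute constant. This allows us, in Section 3, to iterate $E\mapsto\mathrm L(E,G)$ until it stabilizes. Section 4 proves the converse, and Section 5 deals with systems.

All spaces are real, and $B_X$ is the closed unit ball of $X$. We write $X\cong Y$, $X\hookrightarrow Y$, $X\lhd Y$ and $X\preceq Y$ when $X$ is isomorphic, respectively, to $Y$, to a subspace of $Y$, to a complemented subspace of $Y$, and to a subspace of a quotient of $Y$.

## 2. The renorming theorem

In this section and the next, $\lambda$ is a fixed inaccessible cardinal. A set is *small* if its cardinality is less than $\lambda$. Power sets of small sets, and products of fewer than $\lambda$ small sets, are small.

**Definition 2.1.** A *tower* of length $\eta\le\lambda$ is a normed space $X$ with linear projections $P_\alpha$, $\alpha<\eta$, such that

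$$P_\alpha P_\beta=P_{\min\{\alpha,\beta\}},\qquad \|P_\alpha\|\le1,\qquad\|I-P_\alpha\|\le1,$$

the ranges $X_\alpha:=P_\alpha X$ are complete, and $X$ is their union ($X=\{0\}$ if $\eta=0$). We put $P_\alpha:=I$ for $\alpha\ge\eta$. The *rank* $r(x)$ is the least $\alpha$ with $P_\alpha x=x$. The *dual tower* is $X^\sharp:=\bigcup_{\alpha<\eta}P_\alpha^*X^*$, with the projections $P_\alpha^*$.

The spaces $X_\beta$ and $X_{<\beta}:=\bigcup_{\alpha<\beta}X_\alpha$ are towers of lengths $\beta+1$ and $\beta$. We identify $P_\beta^*X^*$ with $X_\beta^*$ by restriction.

An *alphabet* is a family $S=(S_\gamma)_{\gamma<\lambda}$ of nonempty small sets, and a *labelling* of a set $\Omega$ is a map $\tau:\Omega\to\prod_{\gamma<\lambda}S_\gamma$. We write $u\sim_\beta v$ when $\tau(u)$ and $\tau(v)$ agree on $[0,\beta]$. A tower is *labelled* when its unit ball is.

A *dyadic interval* is a set of integers $\{m2^d,\dots,(m+1)2^d-1\}$ with $m,d\ge0$. Given such an interval $D$ and increasing ordinals $(\beta_i)_{i\in D}$, a family $(u_i)_{i\in D}$ in a labelled set is *homogeneous* if

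$$D'\subset D\text{ dyadic},\ \ i,j\in D'\ \Rightarrow\ u_i\sim_{\beta_{\min D'}}u_j .$$

If $J$ is a finite interval of nonnegative integers, its *inner* intervals are the dyadic intervals contained in $J\setminus\{\min J,\max J\}$.

**Definition 2.2.** Let $X$ be a labelled tower of length $\eta$. A sequence $(x_i)_{i\in J}$ in $B_X$ is *admissible* if there are strictly increasing ordinals $\beta_i$, $i\in J\setminus\{\min J\}$, called its *cuts*, such that

(*i*) $\beta_i+1<\eta$, $x_{i-1}\in X_{\beta_i}$ and $P_{\beta_i+1}x_i=0$ for all these $i$, and

(*ii*) $(x_i)_{i\in D}$ is homogeneous for every inner interval $D$.

We say that $X$ *has constant* $K\ge1$ if $\|\sum_{i\in J}x_i\|\le K|J|^{1/2}$ for every admissible sequence.

Admissibility passes to subintervals of $J$. It imposes nothing on the labels of the first and last terms.

We begin with three elementary lemmas.

**Lemma 2.3.** *Every $J$ can be partitioned into its end points and inner intervals in such a way that the pieces $D$ satisfy $\sum|D|^{1/2}\le9|J|^{1/2}$. Hence, if $K\geq1$ and $\|\sum_{i\in D}x_i\|\le K|D|^{1/2}$ for all admissible sequences and all their inner intervals, then $X$ has constant $9K$.*

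**Proof.** Use the maximal inner intervals. The dyadic parent of each contains an end point of $J$, so there are at most two of each length. The sum is therefore at most $2+2|J|^{1/2}/(1-2^{-1/2})\le9|J|^{1/2}$. □

A *mean* on $\Omega$ is a finitely additive probability defined on all subsets of $\Omega$. The means form a weak\* compact subset of $\ell_\infty(\Omega)^*$.

**Lemma 2.4.** *Let $X,Y$ be normed spaces in bounded duality, let $w:\Omega\to X$ be bounded, and let $\mathcal A$ be a nonempty chain of subsets of $\Omega$. If $x$ lies in the $\sigma(X,Y)$-closed convex hull of $w(A)$ for every $A\in\mathcal A$, then there is a mean $\mu$ such that $\mu(A)=1$ for all $A\in\mathcal A$ and*

$$f\in Y\ \Rightarrow\ \langle x,f\rangle=\int\langle w(\omega),f\rangle\,d\mu(\omega).$$

**Proof.** For a single $A$, take a cluster point of finitely supported means on $A$ whose barycenters tend to $x$. As $A$ varies, the sets of suitable means form a chain of nonempty compact sets. □

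A labelling $\tau$ of $\Omega$ induces a labelling of its means: the $\gamma$th letter of $\mu$ is the image of $\mu$ under $\omega\mapsto\tau(\omega)|_{[0,\gamma]}$. This letter is a mean on $\prod_{\xi\le\gamma}S_\xi$, so it ranges over a small set. If $\mu\sim_\gamma\nu$, then every bounded function that is constant on the $\sim_\gamma$-classes has the same integral for $\mu$ and $\nu$.

**Lemma 2.5.** *Fix a dyadic interval $D$ and increasing ordinals $(\beta_i)_{i\in D}$. Let $(\mu_i)_{i\in D}$ be a homogeneous family of means on a labelled set $\Omega$, let $\mu_i(A_i)=1$, and let $g:\Omega\to\mathbb R$ be bounded. If $\sum_i g(\omega_i)\le M$ for every homogeneous $(\omega_i)\in\prod_iA_i$, then $\sum_i\int g\,d\mu_i\le M$.*

**Proof.** For $i>\min D$, let $D_i$ be the smallest dyadic interval containing $i-1$ and $i$, and put $\gamma_i:=\beta_{\min D_i}$. Since the $\beta_i$ increase, a family $(u_i)$ is homogeneous exactly when $u_{i-1}\sim_{\gamma_i}u_i$ for all these $i$.

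Consider the partial sequences $(\omega_j)_{j\le i}$ with $\omega_j\in A_j$ and $\omega_{j-1}\sim_{\gamma_j}\omega_j$. Let $C_i$ be the set of their last terms. For $\omega\in C_i$, let $g_i(\omega)$ be the supremum of $\sum_{j\le i}g(\omega_j)$ over those ending at $\omega$. We claim that

$$\mu_i(C_i)=1\quad\text{and}\quad\int_{C_i}g_i\,d\mu_i\ge\sum_{j\le i}\int g\,d\mu_j .$$

This is clear for $i=\min D$. Assume it for $i-1$, and let $C$ be the union of the $\sim_{\gamma_i}$-classes that meet $C_{i-1}$. Define

$$\psi(\omega):=\sup\{g_{i-1}(\omega'):\omega'\in C_{i-1},\ \omega'\sim_{\gamma_i}\omega\}\quad(\omega\in C),$$

and $\psi:=0$ off $C$. Each of $1_C$ and $\psi$ has the same integral for $\mu_{i-1}$ and $\mu_i$. Moreover $\psi\ge g_{i-1}$ on $C_{i-1}$, $C_i=C\cap A_i$, and $g_i=g+\psi$ on $C_i$. The claim follows for $i$. Finally, $g_{\max D}\le M$. □

A *block* $\omega$ of a labelled tower consists of a sign $\varepsilon$, vectors $x_0,\dots,x_{2^d-1}\in B_X$, and cuts $\beta_1<\dots<\beta_{2^d-1}$ satisfying Definition 2.2(*i*). We put

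$$w(\omega):=\varepsilon\,2^{-d/2}\sum_i x_i .$$

The block is *beyond* $\gamma$ if $P_{\gamma+1}x_0=0$, all its cuts exceed $\gamma$, and the whole family $(x_i)$ is homogeneous when we set $\beta_0:=\gamma$. Such a block is admissible, and it is beyond every smaller ordinal.

The next result explains the purpose of these definitions.

**Proposition 2.6.** *If a labelled tower $X$ of length $\lambda$ has some constant $K$, then $X$ is complete and $X^*=X^\sharp$.*

**Proof.** Every sequence lies in some $X_\alpha$, so $X$ is complete. Suppose that $f\in X^*\setminus X^\sharp$. The numbers $\|f\circ(I-P_\alpha)\|$ are positive and nonincreasing. As $\lambda$ has uncountable cofinality, they all exceed some $\delta>0$. Choose $y_\alpha\in B_X$ with $P_\alpha y_\alpha=0$ and $f(y_\alpha)>\delta$.

We show by induction on $d$ that, for every cofinal $A\subset\lambda$ and every $\gamma<\lambda$, some block of length $2^d$ beyond $\gamma$ consists of vectors $y_\alpha$ with $\alpha\in A$. There are fewer than $\lambda$ classes for $\sim_\gamma$. So we may shrink $A$ until $\min A>\gamma$ and all these vectors are $\sim_\gamma$-equivalent. This settles $d=0$.

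For the inductive step, take a block of length $2^d$ beyond $\gamma$, and an ordinal $\beta>\gamma$ above all its ranks and cuts. Take a second block of that length beyond $\beta$, and join the two with the cut $\beta$.

It follows that $\delta2^d\le K\|f\|2^{d/2}$ for all $d$, which is absurd. □

We shall change norms and labels while a tower is still being built. Such a change is *local* if:

- the new norm on $X_\beta$ depends only on the data given on $X_\beta$ and its dual;
- the new label of an element of rank $\beta$ is chosen using only those data, and the choice remains valid in every longer tower;
- the $\gamma$th set of the new alphabet depends only on the old sets $S_\xi$ with $\xi\le\gamma$.

**Proposition 2.7.** *Let $X$ and $Y$ be towers, one of which is the dual of the other, and let $X$ be labelled with constant $K$. Let $C_\beta$ be the $\sigma(X,Y)$-closed convex hull of the vectors $\pm|J|^{-1/2}\sum_{i\in J}x_i$, where $(x_i)$ is admissible in the tower $X_\beta$. Put $C:=\bigcup_\beta C_\beta$.*

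*Then $B_X\subset C\subset KB_X$ and $C\cap X_\beta=C_\beta$. With $C$ as its unit ball, $X$ is a tower that admits a labelling with constant $81$. The change is local.*

**Proof.** *Step 1: the norm.* The two inclusions are clear. Let $(x_i)_{i\in J}$ be admissible in $X_\beta$ and let $\gamma\le\beta$. Let $j$ be the last index with $\beta_j<\gamma$, or $\min J$ if there is none. Then

$$P_\gamma\sum_i x_i=\sum_{i<j}x_i+P_\gamma x_j,\qquad (I-P_\gamma)\sum_i x_i=(I-P_\gamma)x_j+\sum_{i>j}x_i .\tag{2}$$

The right-hand sides are sums of admissible sequences of $X_\gamma$ and $X_\beta$, respectively, because only an end term has been changed. Hence $P_\gamma C_\beta=C_\gamma$ and $(I-P_\gamma)C_\beta\subset C_\beta$, which proves the assertions about the norm. By separation in $X_\beta$, the functionals $f\in Y$ with $\sup_Cf\le1$ determine this norm.

*Step 2: the labels.* Let $\Omega$ be the set of blocks beyond $0$, for the original norm and labelling $\tau$. Give a block the letters $(\varepsilon,d,\tau(x_0)(\gamma))$, $\gamma<\lambda$. Let $\Omega(\gamma,\beta)$ be the set of blocks beyond $\gamma$ whose vectors lie in $X_\beta$ and whose cuts are less than $\beta$.

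Let $x\in C$ be nonzero and of rank $\beta$, and suppose that $P_{\gamma+1}x=0$. Apply the second identity in (2) with $\gamma+1$ in place of $\gamma$. All the resulting terms are annihilated by $P_{\gamma+1}$, and all the remaining cuts exceed $\gamma$. So each piece given by Lemma 2.3, reindexed from $0$, is a block in $\Omega(\gamma,\beta)$. Since $x\in(I-P_{\gamma+1})C_\beta$, the vector $x/9$ lies in the closed convex hull of $w(\Omega(\gamma,\beta))$.

For each nonzero $x\in C$ with $P_1x=0$, Lemma 2.4 therefore gives a mean $\mu_x$ with barycenter $x/9$ such that

$$P_{\gamma+1}x=0\ \Rightarrow\ \mu_x\big(\Omega(\gamma,r(x))\big)=1 .\tag{3}$$

For the other $x\in C$, let $\mu_x$ be the point mass at the block formed by the single vector $0$. Then (3) and the barycenter formula hold whenever $P_1x=0$. We give $x$ the label of $\mu_x$. These choices are local.

*Step 3: the constant.* Let $(y_i)$ be admissible for the new norm and labels, with cuts $\alpha_i$, and let $D$ be an inner interval. The means $\mu_{y_i}$, $i\in D$, are homogeneous. By (3), they are carried by the sets $A_i:=\Omega(\alpha_i,\alpha_{i+1})$.

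Take a homogeneous $(\omega_i)\in\prod_{i\in D}A_i$. These blocks have the same sign and the same length. Concatenate them, with the cut $\alpha_i$ between $\omega_{i-1}$ and $\omega_i$, and index the result from $0$. We check that this sequence is admissible for the original structure.

Condition (*i*) is clear. A dyadic interval contained in one $\omega_i$ satisfies the requirement in (*ii*) because $\omega_i$ is beyond $\alpha_i$. Any other dyadic interval is the union of the $\omega_i$ over a dyadic $D'\subset D$. The first vectors of these blocks are $\sim_{\alpha_{\min D'}}$-equivalent, and every vector of $\omega_i$ is $\sim_{\alpha_i}$-equivalent to its first vector. Thus (*ii*) holds.

Consequently $|D|^{-1/2}\sum_i w(\omega_i)\in C$. For $f\in Y$ with $\sup_Cf\le1$, Lemma 2.5 applied to $g=\langle w(\cdot),f\rangle$ gives

$$\Big\langle\sum_{i\in D}y_i,f\Big\rangle\le9|D|^{1/2}.$$

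Lemma 2.3 now yields the constant $81$. □

The main result of this section is that a tower and its dual can be treated simultaneously.

**Theorem 2.8.** *Suppose that a tower $X$ and its dual are labelled with constant $K$. Then there is a norm $|\cdot|$ on $X$, with*

$$K^{-1}\|x\|\le|x|\le K^2\|x\|,$$

*for which $X$ is a tower and both $X$ and $X^\sharp$ admit labellings with constant $82$. The change is local.*

**Proof.** Polars refer to the pair $(X,X^\sharp)$. Proposition 2.7 gives a ball $B_1$, labelled with constant $81$, such that $B_X\subset B_1\subset KB_X$. The dual labelling, restricted to $B_1^\circ$, has constant $K^2$.

Apply Proposition 2.7 to this dual tower. We obtain a ball $C$, labelled with constant $81$, such that $B_1^\circ\subset C\subset K^2B_1^\circ$. Put $B_2:=C^\circ$. Then $K^{-2}B_1\subset B_2\subset B_1$, and $B_2$ is invariant under all $P_\alpha$ and $I-P_\alpha$. Moreover $B_2\cap X_\beta$ is the polar of the weak\* closed set $C_\beta$, so $B_2^\circ=C$.

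Let $|\cdot|$ be the norm with ball $B_2$, labelled by restriction from $B_1$. It remains to prove that

$$\Big|\sum_{i\in J}\sum_{j\in J'}f_j(x_i)\Big|\le82\,|J|^{1/2}|J'|^{1/2}\tag{4}$$

whenever $(x_i)_{i\in J}$ is admissible in $B_2$ and $(f_j)_{j\in J'}$ is admissible in $B_1^\circ$.

Let $s_i$ be the cut following $x_i$, and $t_j$ the cut following $f_j$. For the last terms, use the length of the tower. We have $f_j(x_i)=0$ if $s_i\le t_{j-1}$ or $t_j\le s_{i-1}$. Define

$$J_j:=\{i:t_{j-1}<s_i\le t_j\},\qquad J_i':=\{j:s_{i-1}<t_j<s_i\},$$

omitting the left inequality for the first index. Every pair with $f_j(x_i)\ne0$ satisfies exactly one of $i\in J_j$ and $j\in J_i'$. The $J_j$ are disjoint intervals, and so are the $J_i'$. The left side of (4) is thus at most

$$\sum_j\Big|f_j\Big(\sum_{i\in J_j}x_i\Big)\Big|+\sum_i\Big|\Big(\sum_{j\in J'_i}f_j\Big)(x_i)\Big|\le81\sum_j|J_j|^{1/2}+\sum_i|J_i'|^{1/2}.$$

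The Cauchy–Schwarz inequality gives (4). □

## 3. Existence of vector-valued Lax–Milgram mappings

We first deal with a dual target $H^*$, where $H$ is a small nonzero Banach space. For each ordinal $\beta>0$, fix an ultrafilter $\mathcal U_\beta$ on $\beta$ containing all the intervals $[\alpha,\beta)$ with $\alpha<\beta$.

Let $X$ be a tower of length $\eta<\lambda$. For $T\in\mathrm L(X,H^*)$, put $T_0:=0$ and

$$T_\beta x:=\text{weak*-}\lim_{\alpha\to\mathcal U_\beta}TP_\alpha x\qquad(0<\beta\le\eta).\tag{5}$$

Then $T_{\alpha+1}=TP_\alpha$ and $T_\eta=T$. Both $T_\beta$ and $T-T_\beta$ have norm at most $\|T\|$. The operator $T_\beta$ extends $T|_{X_{<\beta}}$ with the same norm, depends only on that restriction, and satisfies $T_\beta P_\alpha=T_\beta$ for $\alpha\ge\beta$. Hence

$$Z(X):=\ell_2\oplus_\infty\mathrm L(X,H^*),\qquad Q_\beta(u,T):=(u,T_\beta),$$

is a tower of length $\eta+1$. Restriction identifies $Z(X)_\beta$ isometrically with $Z(X_{<\beta})$.

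**Lemma 3.1.** *If $X$ and $X^\sharp$ are labelled over $S$ with constant $82$, then $Z(X)$ and its dual admit labellings with constant $738$. The labels of elements of rank $\beta$ are chosen using only $X_{<\beta}$ and its dual, and remain valid when $X$ is lengthened. The $\gamma$th set of the new alphabet depends only on $H$ and on the $S_\xi$ with $\xi<\gamma$.*

**Proof.** In both towers, give the elements that are zero, or are not annihilated by the projection of index $1$, a constant label $*$ that is used nowhere else. In an inner interval of an admissible sequence, either all terms are then zero or none carries the label $*$. So we need only consider the remaining elements.

On $B_X$ and $B_{X^\sharp}$ we use the *delayed* labelling, whose $\gamma$th letter is $\tau(v)|_{[0,\gamma)}$. Let $D$ be an inner interval of an admissible sequence in $Z(X)$ or its dual, with cuts $\beta_i$. Suppose that $(v_i)_{i\in D}$ in $B_X$ is homogeneous for the delayed labelling, and that

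$$P_{\beta_i}v_i=0,\qquad r(v_i)<\beta_{i+1}.\tag{6}$$

For $i>\min D$, put $\beta_i':=\max\{\beta_{i-1},r(v_{i-1})\}$. Since $\beta_{i-1}\le\beta_i'<\beta_i$, these cuts make $(v_i)_{i\in D}$ admissible for the original labelling. Therefore

$$\Big\|\sum_{i\in D}v_i\Big\|\le82|D|^{1/2}.\tag{7}$$

The same argument applies in $X^\sharp$.

*The tower $Z(X)$.* Let $z=(0,T)$ be an element of the unit ball, of rank $\beta$. For $h\in B_H$, let $\mu_{z,h}$ be the mean on $B_{X^\sharp}$ that is the image of $\mathcal U_\beta$ under $\alpha\mapsto\langle TP_\alpha\,\cdot\,,h\rangle$. Then

$$\langle Tx,h\rangle=\int f(x)\,d\mu_{z,h}(f)\qquad(x\in X).$$

If $Q_{\gamma+1}z=0$, that is, $TP_\gamma=0$, this mean is carried by $\{f:P_\gamma^*f=0,\ r(f)<\beta\}$. Let the $\gamma$th letter of $z$ be the function that sends $h\in B_H$ to the $\gamma$th letter of $\mu_{z,h}$.

Now let $z_i=(0,T_i)$, $i\in D$, be the terms of an admissible sequence in an inner interval, and fix $h\in B_H$ and $x\in B_X$. The means $\mu_{z_i,h}$ are homogeneous and are carried by the sets described in (6). Lemma 2.5 and (7) give $\sum_{i\in D}\langle T_ix,h\rangle\le82|D|^{1/2}$.

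*The dual tower.* Label $B_X\times B_H$ by the letters $(h,\tau(x)|_{[0,\gamma)})$, and let $x\otimes h$ be the functional $(u,T)\mapsto\langle Tx,h\rangle$. Let $\phi\neq0$ be in the dual unit ball, of rank $\beta$, with $Q_{\gamma+1}^*\phi=0$. Then

$$\phi(u,T)=\phi\big(0,T(I-P_\gamma)\big)\le\big\|T(I-P_\gamma)|_{X_{<\beta}}\big\|\le\sup_{(x,h)\in A(\gamma,\beta)}\langle Tx,h\rangle,$$

where $A(\gamma,\beta):=\{(x,h)\in B_X\times B_H:P_\gamma x=0,\ r(x)<\beta\}$. By separation, $\phi$ lies in the weak\* closed convex hull of the corresponding functionals $x\otimes h$.

Lemma 2.4 provides a mean $\mu_\phi$ with barycenter $\phi$ that is carried by $A(\gamma,\beta)$ for every such $\gamma$. Give $\phi$ the label of $\mu_\phi$. A homogeneous family $(x_i,h_i)_{i\in D}$ has all its $h_i$ equal, so under (6) we get $\|\sum x_i\otimes h_i\|\le82|D|^{1/2}$ from (7). Lemma 2.5 transfers this bound to the inner intervals of admissible sequences $(\phi_i)$.

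In both towers, Lemma 2.3 gives the constant $9\cdot82=738$. The means attached to an element of rank $\beta$ involve only elements of rank less than $\beta$, and the delay gives the assertion about the alphabet. □

**Proposition 3.2.** *There is a nonzero Banach space $E$, of density at most $\lambda$, with $E\cong\mathrm L(E,H^*)$.*

**Proof.** Starting from an alphabet $S$, Lemma 3.1 followed by Theorem 2.8 produces alphabets for a tower and for its dual. Their $\gamma$th sets are small and depend only on $H$ and on the $S_\xi$ with $\xi<\gamma$. Define $S_\gamma$ recursively as the union of these two sets. The procedure then turns labellings over $S$ into labellings over $S$.

We construct small towers $E_\beta$ of length $\beta+1$, for $\beta<\lambda$, each extending the previous ones. They and their duals will be labelled over $S$ with constant $82$.

Suppose this has been done below $\beta$. The union $E_{<\beta}$ and its dual have constant $82$, since any admissible sequence belongs to an earlier stage. Let $E_\beta$ be $Z(E_{<\beta})$, labelled by Lemma 3.1 and then renormed and relabelled by Theorem 2.8, keeping all the choices already made. For $\alpha<\beta$ we have $Z(E_{<\beta})_\alpha=Z(E_{<\alpha})$. By locality, $E_\beta$ extends $E_\alpha$, with its norm and labels.

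Put $E:=\bigcup_{\beta<\lambda}E_\beta$. Its cardinality is at most $\lambda$, and by Proposition 2.6 it is a Banach space with $E^*=E^\sharp$. Formula (5) extends each operator on $E_{<\beta}$ to $E$, compatibly with the inclusions. This defines a linear map

$$E\longrightarrow\ell_2\oplus_\infty\mathrm L(E,H^*).$$

It is an isomorphic embedding, because Theorem 2.8 was always applied with $K=738$. Its range contains every pair $(u,TP_\alpha)$.

Given $T\in\mathrm L(E,H^*)$, each functional $\langle T\,\cdot\,,h\rangle$ has rank less than $\lambda$. Since $H$ is small and $\lambda$ is regular, $T=TP_\alpha$ for some $\alpha<\lambda$. Hence $E\cong\ell_2\oplus\mathrm L(E,H^*)$.

In particular $\ell_2\lhd E$, and so $\ell_2\lhd E^*\lhd\mathrm L(E,H^*)$. As $\ell_2\cong\ell_2\oplus\ell_2$, the extra summand is absorbed by $\mathrm L(E,H^*)$. □

We can now prove our main existence result.

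**Theorem 3.3.** *Let $\lambda$ be inaccessible and let $\kappa<\lambda$ be an infinite cardinal. There is a nonzero Banach space $E$, of density at most $\lambda$, with the following property. For every nonzero Banach space $G$ of density at most $\kappa$ that is complemented in $G^{**}$, there is a Lax–Milgram mapping $E\times E\to G$.*

**Proof.** Let $H$ be the $\ell_1$-sum of all the quotients of $\ell_1(2^\kappa)$, each repeated countably infinitely often. This space is small, so Proposition 3.2 gives $E\cong\mathrm L(E,H^*)$. Since $H\cong H\oplus H$, we have $E\cong E\oplus E$. Consequently $\mathrm L(E,G)$ is also isomorphic to its square.

The space $G^*$ is isomorphic to one of the summands of $H$. Thus $G\lhd G^{**}\lhd H^*$, and $\mathrm L(E,G)\lhd E$. In particular $E^*\lhd E$, whence $E^{**}\lhd E^*$. Also $E\lhd E^{**}$, because $\mathrm L(E,H^*)$ is a dual space. Altogether,

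$$E\lhd E^*\lhd\mathrm L(E,G)\lhd E .$$

Two spaces that are isomorphic to their squares and to complemented subspaces of each other are isomorphic, by Pełczyński's decomposition method [8]. So $E\cong\mathrm L(E,G)$. □

## 4. Necessity of an inaccessible cardinal

We now drop all set-theoretic assumptions and show that the one in Theorem 3.3 cannot be avoided. The natural candidate for an inaccessible is the least $\theta$ such that $\ell_1(\theta)$ does not embed in $E$. To deal with the possibility that it is singular, we use families in which only certain finite subsets behave like the basis of $\ell_1$.

For each singular cardinal $\sigma$, fix a partition of $\sigma$ into $\operatorname{cf}\sigma$ infinite sets of cardinality less than $\sigma$, called *cells*.

**Definition 4.1.** Let $\theta\geq1$ be a cardinal and let $\vec\sigma=(\sigma_1,\dots,\sigma_k)$ be singular cardinals, with $k\geq0$. A finite set $F\subset\theta\times\sigma_1\times\dots\times\sigma_k$ is a *face* of $[\theta;\vec\sigma]$ if, for $1\le j\le k$,

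$$p,q\in F,\ \ (p_0,\dots,p_{j-1})=(q_0,\dots,q_{j-1})\ \Rightarrow\ p_j,q_j\text{ lie in the same cell of }\sigma_j .$$

A Banach space $Y$ *carries* $[\theta;\vec\sigma]$, with constant $\delta>0$, if there are vectors $y_p\in B_Y$ such that

$$\Big\|\sum_{p\in F}t_py_p\Big\|\ge\delta\sum_{p\in F}|t_p|$$

for all faces $F$ and all scalars $t_p$.

If $X\preceq Y$, then $Y$ carries whatever $X$ carries, possibly with another constant: take bounded liftings. The relation $\preceq$ is transitive and passes to duals.

**Lemma 4.2.** *If $\theta$ is infinite and $Y$ carries $[\theta;\vec\sigma]$, then $Y^{**}$ carries $[2^\theta;\vec\sigma]$.*

**Proof.** There are at least $2^\theta$ ultrafilters $\mathcal U$ on $\theta$ (see [4]). Put $y_{\mathcal U,q}:=\text{weak*-}\lim_{i\to\mathcal U}y_{i,q}$. A face has the form $\bigcup_l\{\mathcal U_l\}\times F_l$, with finitely many distinct $\mathcal U_l$.

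Choose disjoint sets $A_l\in\mathcal U_l$. Every finite subset of $\bigcup_lA_l\times F_l$ is a face. Given scalars $t_{l,q}$, the Hahn–Banach theorem therefore provides $f\in B_{Y^*}$ with $f(y_{i,q})=\delta\operatorname{sign}t_{l,q}$ for $i\in A_l$ and $q\in F_l$. Evaluating at $f$ gives the estimate. □

The next lemma adapts James's blocking argument [3].

**Lemma 4.3.** *Let $\sigma_0$ be infinite and assume that $\sigma_{j-1}<\operatorname{cf}\sigma_j$ for $1\le j\le k$. If $Y$ carries $[\sigma_0;\vec\sigma]$, then it does so with constant $1/2$.*

**Proof.** We use the following observation about a singular cardinal $\sigma$.

(∗) *If a set of cardinality $\sigma$ is divided into at most $\operatorname{cf}\sigma$ classes, then there is an injection of $\sigma$ into it that sends each cell into a single class.*

Indeed, place the cells one after another. At each step fewer than $\sigma$ points have been used. Since $\operatorname{cf}\sigma<\sigma$, some class still has room for the next cell.

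Let $(y_p)$ have constant $\delta$, and put $\Gamma_j:=\sigma_0\times\dots\times\sigma_j$, a set of cardinality $\sigma_j$. Call a nonempty face $F\subset\Gamma_k$ *bad* if $\|\sum_{p\in F}t_py_p\|<1/2$ for some scalars with $\sum|t_p|=1$. Going downwards, call a nonempty finite $F\subset\Gamma_{j-1}$ *bad* if there are $\sigma_j$ pairwise disjoint bad subsets of $\Gamma_j$ that project onto $F$. Every bad set is the projection of a face.

*Case 1: $\Gamma_0$ does not contain $\sigma_0$ pairwise disjoint bad sets.* Let $N_0$ be the union of a maximal disjoint family of bad subsets of $\Gamma_0$. Then $|N_0|<\sigma_0$.

For $j\ge1$ and each nonempty finite $F\subset\Gamma_{j-1}$ that is not bad, choose a maximal disjoint family of bad sets projecting onto $F$. Let $N_j$ collect the last coordinates of all their points. Each family has fewer than $\sigma_j$ members, and there are at most $\sigma_{j-1}<\operatorname{cf}\sigma_j$ families. So $|N_j|<\sigma_j$.

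By maximality and induction on $j$, the set $\prod_{i\le j}(\sigma_i\setminus N_i)$ contains no bad set. Choose injections $\sigma_j\to\sigma_j\setminus N_j$, sending cells into cells when $j\geq1$, as (∗) allows. Their product sends faces to faces that are not bad. This gives the constant $1/2$.

*Case 2: there are pairwise disjoint bad sets $F_p\subset\Gamma_0$, $p\in\Gamma_0$.* We define pairwise disjoint bad sets $F_p\subset\Gamma_j$, $p\in\Gamma_j$, by induction on $j$.

Given $p\in\Gamma_{j-1}$, take $\sigma_j$ disjoint bad sets projecting onto $F_p$. Each of them assigns to every point of $F_p$ one cell of $\sigma_j$, namely the cell containing the last coordinates above that point. There are only $\operatorname{cf}\sigma_j$ possible assignments. By (∗), we can select distinct sets $F_{(p,\xi)}$, $\xi<\sigma_j$, among them so that the assignment depends only on the cell of $\xi$.

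If $F\subset\Gamma_k$ is a face, so is $\bigcup_{p\in F}F_p$. Indeed, let $p,q\in F$, and suppose that $u\in F_p$ and $v\in F_q$ agree before the coordinate $j$. By disjointness, $p$ and $q$ also agree there. Hence $p_j$ and $q_j$ share a cell, and by construction so do $u_j$ and $v_j$.

For each $p\in\Gamma_k$, take twice a combination witnessing that $F_p$ is bad. These vectors lie in $B_Y$ and give the constant $2\delta$.

No constant exceeds $1$, so after finitely many repetitions Case 1 occurs. □

**Theorem 4.4.** *Let $\kappa$ be an infinite cardinal and let $Y$ be a nonzero Banach space with $Y^{**}\preceq Y$. If $\ell_1(\kappa;Y)\preceq Y$ or $c_0(\kappa;Y)\preceq Y$, then there is an inaccessible $\lambda$ with $\kappa<\lambda\le\operatorname{dens}Y$.*

**Proof.** Assume first that $\ell_1(\kappa;Y)\preceq Y$, and suppose that there is no such inaccessible. We construct singular cardinals $\lambda_0,\lambda_1,\dots$ with $\lambda_k<\operatorname{cf}\lambda_{k-1}$, which is impossible.

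Write $\vec\sigma_k:=(\lambda_{k-1},\dots,\lambda_0)$. We maintain two conditions:

- $Y$ carries $[1;\vec\sigma_k]$;
- if $k\ge1$, then $Y$ does not carry $[\operatorname{cf}\lambda_{k-1};\vec\sigma_k]$.

For $k=0$ they just say that $Y\neq\{0\}$.

If $Y$ carries $[\theta;\vec\sigma_k]$, then it contains a uniformly separated set of cardinality $\theta$, so $\theta\le\operatorname{dens}Y$. Let $\lambda_k$ be the least $\theta$ for which $Y$ does not carry $[\theta;\vec\sigma_k]$.

The space $\ell_1(\kappa;Y)$ carries $[\kappa;\vec\sigma_k]$, so $\lambda_k>\kappa$. By Lemma 4.2, $\lambda_k$ is a strong limit cardinal, and hence $\lambda_k\le\operatorname{dens}Y$. Our assumption forces it to be singular. For $k\geq1$ it is at most the regular cardinal $\operatorname{cf}\lambda_{k-1}$, and is therefore strictly smaller.

For each cell $C$ of $\lambda_k$, Lemma 4.3 shows that $Y$ carries $[|C|;\vec\sigma_k]$ with constant $1/2$. A face of $[1;\vec\sigma_{k+1}]$ involves only one such cell, so $Y$ carries $[1;\vec\sigma_{k+1}]$.

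Finally, let $c(\xi)<\operatorname{cf}\lambda_k$ be the index of the cell containing $\xi<\lambda_k$. The injection $(\xi,q)\mapsto(c(\xi),\xi,q)$ sends faces of $[\lambda_k;\vec\sigma_k]$ to faces of $[\operatorname{cf}\lambda_k;\vec\sigma_{k+1}]$. So $Y$ does not carry the latter, and the induction is complete.

If instead $c_0(\kappa;Y)\preceq Y$, apply the first case to $Y^*$. We obtain an inaccessible $\lambda$ with $\kappa<\lambda\le\operatorname{dens}Y^*\le2^{\operatorname{dens}Y}$. Being a strong limit, it satisfies $\lambda\le\operatorname{dens}Y$. □

**Theorem 4.5.** *Let $\kappa$ be an infinite cardinal, and let $G$ be a Banach space containing an isomorphic copy of $c_0(\kappa)$ or of $\ell_p(\kappa)$ for some $1\le p<\infty$. If there is a Lax–Milgram mapping $E\times E\to G$, then there is an inaccessible $\lambda$ with $\kappa<\lambda\le\operatorname{dens}E$.*

**Proof.** From $E^*\lhd\mathrm L(E,G)\cong E$ we get $E\hookrightarrow E^{**}\hookrightarrow E^*\hookrightarrow E$. Injective tensor products respect embeddings, so

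$$E\otimes_\varepsilon G\hookrightarrow E^*\otimes_\varepsilon G\hookrightarrow\mathrm L(E,G)\cong E .$$

The natural map $E\otimes_\varepsilon G^{**}\to(E\otimes_\varepsilon G)^{**}$ is contractive by the principle of local reflexivity. Testing on the functionals $x^*\otimes g^*$ shows that it is isometric. Hence $E\otimes_\varepsilon G^{**}\hookrightarrow E^{**}\hookrightarrow E$.

Next, $G^{**}$ contains a copy of a space $V$ that is $c_0(\kappa)$ or $\ell_p(\kappa)$ with $p>1$. Only the case $G\supset\ell_1(\kappa)$ needs an argument. Identify $\kappa$ with a dense subset of $\{-1,1\}^\kappa$, and extend Haar integration to a mean $\mu$ on $\kappa$. If $r_\xi$ are the coordinate functions, the functionals $r_\xi\,d\mu$ span a copy of $\ell_2(\kappa)$ in $\ell_1(\kappa)^{**}$, by Khintchine's inequality.

Thus $E\otimes_\varepsilon V\hookrightarrow E$. By iteration, the same holds with any finite number $n$ of factors $V$. Take $n\ge p/(p-1)$, or $n=1$ for $c_0(\kappa)$. Hölder's inequality gives, for finite sums,

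$$\Big\|\sum_\xi x_\xi\otimes e_\xi\otimes\dots\otimes e_\xi\Big\|_\varepsilon=\max_\xi\|x_\xi\| .$$

So $c_0(\kappa;E)\hookrightarrow E$, and Theorem 4.4 applies. □

## 5. Application to infinite systems of variational equations

Let $\Lambda$ be a set and let $a_t:E\times E\to\mathbb R$, $t\in\Lambda$, be bilinear forms with $\sup_t\|a_t\|<\infty$. Given a bounded family $(y_t^*)_{t\in\Lambda}$ in $E^*$, we look for $x_0\in E$ such that

$$y_t^*=a_t(x_0,\cdot)\qquad(t\in\Lambda).\tag{8}$$

Since $\mathrm L(E,\ell_\infty(\Lambda))=\ell_\infty(\Lambda;E^*)$, this is the representation problem for the target $\ell_\infty(\Lambda)$.

**Theorem 5.1.** *Let $\Lambda$ be an infinite set and let $1\le p\le\infty$. The following assertions are equivalent:*

(*i*) *There is an inaccessible cardinal greater than $|\Lambda|$.*

(*ii*) *For some nonzero Banach space $E$ and some uniformly bounded bilinear forms $(a_t)_{t\in\Lambda}$ on $E\times E$, system (8) has a solution for every bounded family of data.*

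(*iii*) *The same holds with exactly one solution.*

(*iv*) *There is a Lax–Milgram mapping with values in $\ell_p(\Lambda)$.*

(*v*) *Some nonzero Banach space $E$ is isomorphic to both $E^*$ and $\ell_\infty(\Lambda;E)$.*

*When they hold, the least possible density of $E$ in each of (ii)–(v) is the least inaccessible cardinal greater than $|\Lambda|$.*

**Proof.** Assume (*i*), and apply Theorem 3.3 with the least inaccessible $\lambda>|\Lambda|$ and with $\kappa=2^{|\Lambda|}$. The target $\ell_p(\Lambda)$, which is a dual space, gives (*iv*). The targets $\mathbb R$ and $\ell_\infty(\Lambda)$ together give (*v*). The implications (*v*) ⇒ (*iii*) ⇒ (*ii*) are immediate, with the same space $E$.

If (*ii*) holds, then $\ell_\infty(\Lambda;E^*)$ is a quotient of $E$. In particular $E^*\preceq E$, so $E^{**}\preceq E^*\preceq E$. Moreover,

$$\ell_1(\Lambda;E)\subset\ell_1(\Lambda;E)^{**}=\ell_\infty(\Lambda;E^*)^*\preceq E^*\preceq E .$$

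Theorem 4.4 gives (*i*). Theorem 4.5 gives (*iv*) ⇒ (*i*). The density bounds in Theorems 3.3, 4.4 and 4.5 prove the last assertion. □

Letting the target vary, we arrive at Grothendieck's axiom of universes, in the form that every cardinal lies below an inaccessible one.

**Corollary 5.2.** *The following assertions are equivalent:*

(*i*) *Every cardinal is smaller than some inaccessible cardinal.*

(*ii*) *Every nonzero Banach space complemented in its bidual is the target of a Lax–Milgram mapping.*

(*iii*) *Every nonzero Hilbert space is the target of a Lax–Milgram mapping.*

**Proof.** Theorem 3.3 gives (*i*) ⇒ (*ii*), and (*ii*) ⇒ (*iii*) is trivial. For (*iii*) ⇒ (*i*), apply Theorem 4.5 to $\ell_2(\kappa)$ for each infinite $\kappa$. □

Each restriction in Theorem 5.1(*ii*) is needed for the equivalence.

**Example 5.3.** For a finite nonempty $\Lambda$, an isomorphism of $\ell_2$ onto $\ell_2^{\Lambda}$ gives a system that is always uniquely solvable.

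If the test space $F$ may differ from the trial space, the trial space $\ell_\infty(\Lambda;F^*)$ works for every $\Lambda$.

If the forms need not be uniformly bounded, take isometries $U_n$ of $\ell_2$ with mutually orthogonal ranges, and put $a_n(x,y):=2^n\langle x,U_ny\rangle$. Then $x_0=\sum_n2^{-n}U_ny_n^*$ solves (8) for all bounded data. □

Our results leave some cases undecided. Theorem 3.3 does not cover targets such as $c_0$, which are not complemented in their biduals. Theorem 4.5 does not cover targets containing no copy of $c_0$ or of any $\ell_p$. Its proof also uses the uniqueness in (1), unlike that of (*ii*) ⇒ (*i*) in Theorem 5.1. We do not know whether ZFC alone provides a nonzero Banach space $E$ of which $\mathrm L(E,\ell_2)$ is a quotient.
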